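# The Communication Cost of Coordinated Planning Is a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ agents who take turns with a single resource. Each has a finite Markov decision process (MDP), with private state and rewards in $[0,1]$, that moves only when the agent holds the resource. All discount by a factor $\gamma\in[1/2,1)$. When the MDPs are Markov chains, one Gittins index per agent suffices for optimal planning. We determine what must replace the index when agents have local choices and their state and action sets may be arbitrarily large. For fixed $n\ge2$, the least worst-case loss in normalized welfare achievable with $B$ bits of communication per period is $\Theta(\gamma^{\log^* B})$. Thus each further period of accurate planning costs one more exponential. The lower bound holds for two agents with commonly known models, against every interactive randomized mechanism. The upper bound is attained, in approximate equilibrium, by a distributed mechanism that needs no knowledge of the models. When models are private, closely estimating the optimal value, or certifying it with prices, can cost as much as revealing the models. If waiting agents can also act and change state, a tower of bits is needed even to improve on the $1/n$ guarantee obtained by serving one agent.

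## 1 Introduction

Consider a group of agents who share one resource over time and otherwise have no effect on each other. In each period a planner decides who holds the resource. That agent takes a local action, collects a reward, and moves to a new state that only it observes. We ask how much the agents must communicate for the joint plan to be nearly optimal.

For example, suppose two laboratories share an instrument. On its day, a laboratory picks an experiment and privately sees the result. If each laboratory has only one experiment available in every state, it can summarize its prospects in one number, its Gittins index, and the higher number should win. Cavallo, Parkes and Singh [2006] used this fact to build truthful mechanisms in which agents do the planning computations and the planner compares indices. For general MDPs, their mechanisms collect every agent's full state and plan centrally. They closed by proposing the study of distributed policy computation in other settings.

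The next setting is the one in which each laboratory has a choice of experiments. One might expect a modest summary to suffice here too, at least approximately. The planner makes one binary decision per day, and neither laboratory is directly affected by which experiment the other runs. Over $H$ days there are only $2^H$ schedules.

We show that no summary of elementary size suffices. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*B$ be the least $j$ with $\operatorname{tow}(j)\ge B$. Take two agents with rewards in $[0,1]$ and $\gamma\ge1/2$, and normalize welfare to $[0,1]$. The best worst-case loss with $B$ bits per period satisfies

$$2^{-33}\,\gamma^{\log^*B+516}\;\le\;\text{loss}\;\le\;2\,\gamma^{\log^*B-3}.$$

The two sides differ by at most an absolute constant factor (Theorems 1 and 2). Equivalently, the communication needed for loss $\delta$ is a tower of twos of height

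$$\frac{\log(1/\delta)}{\log(1/\gamma)}\;\pm\;O\!\left(\frac1{1-\gamma}\right).$$

The worst case ranges over finite MDPs of unrestricted size. The lower bound holds even for obedient agents, so no choice of transfers or solution concept avoids it.

Two further results use the same construction. With private models, there are families described by $N$ bits for which $\Omega(N)$ bits are needed to plan, to estimate the optimal value, or to certify that value, to within a small constant times $\gamma^{\log^*N}$ (Theorem 3). If waiting agents can act and change state, then obtaining more than a $(1+\delta)/n$ share of the optimum requires a tower whose height is the horizon less $O(n^2\log(n/\delta))$ (Theorem 4).

### 1.1 Related work

Efficient dynamic mechanisms were developed by Cavallo, Parkes and Singh [2006], Bergemann and Välimäki [2010], and Athey and Segal [2013]. In their general form, all three have agents report their entire private state. Our results show that, in the worst case, these reports cannot be shortened to any elementary function of the effective horizon.

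The planning problem we study is known as a *bandit superprocess*. Gittins and Jones [1974] solved the Markov chain case. There, for fixed $\gamma$, the loss from rounding indices falls exponentially in the number of bits [Glazebrook, 1982]. Whittle [1980] gave a condition under which indices remain optimal with local choices. They are known to fail in general, but that failure does not exclude longer summaries, interaction, or approximation. For a closely related selection problem, Chawla, Christou and Dang [2025] obtain a $1-1/e$ approximation by fixing local choices in advance. We ask what it takes to approach the optimum.

In static allocation, Nisan and Segal [2006] showed that efficient allocations and supporting prices require communication exponential in the number of items. Blumrosen, Nisan and Segal [2007] determined the loss from bounded messages in single-item auctions. We are not aware of published bounds of this kind for superprocesses.

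The equality test in Section 4.1 is an adaptation of the $\log^*$-round authentication protocol of Naor, Segev and Smith [2006], which builds on Gemmell and Naor [1993]. The repeated hashing and the random pads are their ideas. Our contribution to the lower bound is to cast the planner as their man in the middle, and to make competition for a resource perform the final comparison. The upper bound combines approximate state aggregation, in the spirit of Whitt [1978], with the payments of Groves [1973].

## 2 Preliminaries

There are $n\ge2$ agents. The *model* of agent $i$ consists of a finite state space, an initial state, a finite nonempty set of local actions in each state, a transition function $\tau_i$, and rewards $r_i(s_i,a)\in[0,1]$. In each period at most one agent is *activated*. It takes a local action, receives the reward, and makes a transition using fresh randomness. Until Section 5, the other agents stay where they are and receive nothing. An agent's states, actions and rewards are private.

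The discount factor is $\gamma\in[1/2,1)$. Writing $r^t$ for the reward collected in period $t$, the *value* of a joint policy is

$$(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r^t\Big]\in[0,1].$$

Let $V^*$ be the optimal value for a planner who sees all models and states. The *loss* of a policy is $V^*$ minus its value. An agent's payoff is its own reward plus transfers, discounted and normalized in the same way.

**Definition 1. (Protocol)** *In each period the planner asks agents for bits, one at a time, and then activates at most one agent. Its behavior depends on the period, all bits sent so far, and a random string independent of the agents' transitions. An agent's bits and local actions may depend on the same data and on its own model and private history.*

Computation is unrestricted. Announcements and transfers by the planner are functions of the bits and the random string, so they need not be counted. A mechanism in which agents send at most $B$ bits per period, together with any strategy profile, is therefore a protocol with $B$ bits per period. When models are *commonly known*, the whole protocol may be tailored to them.

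We use one outside result in our proofs. Suppose two parties hold subsets of an $N$-element set. Deciding whether the subsets intersect, with error probability at most $1/3$, requires $\Omega(N)$ bits even with shared randomness [Kalyanasundaram and Schnitger, 1992; Razborov, 1992].

## 3 Coordinated Planning: Bounded Messages

We first construct a substitute for the index. An agent's summary for $h$ periods says what could be achieved by activating it now, for every possible list of the others' summaries for $h-1$ periods.

We define summaries $\mu_i^h(s_i)$ of $\lambda_h$ bits, and a function $W_h$ from $n$ strings of that length to $[0,1)$. Let $\lambda_0=0$ and $W_0=0$. For $h\ge1$ and every list $x_{-i}$ of $n-1$ strings of $\lambda_{h-1}$ bits, put

$$Q_i^h(s_i,x_{-i})=\max_a\Big\{(1-\gamma)r_i(s_i,a)+\gamma\sum_{s_i'}\tau_i(s_i,a,s_i')\,W_{h-1}\big(\mu_i^{h-1}(s_i'),x_{-i}\big)\Big\}.\tag{1}$$

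These numbers lie in $[0,1)$. The summary $\mu_i^h(s_i)$ consists of $\mu_i^{h-1}(s_i)$ followed by a table of the numbers (1), each rounded down to $2h$ binary places. Thus

$$\lambda_h=\lambda_{h-1}+2h\cdot2^{(n-1)\lambda_{h-1}}.\tag{2}$$

Any string of $\lambda_h$ bits parses as a prefix $x_i$ and a table $q_i$. Given $n$ such strings, define

$$W_h=\max_i\;q_i[x_{-i}].\tag{3}$$

The function $W_h$ does not depend on any model, so each agent can compute its summaries alone.

---

**Mechanism 1. (Table-Groves, with horizon $H$)**

- *In each period $t<H$, with $h=H-t$:*
  1. *Each agent $i$ announces $\lambda_h$ bits. It is asked to announce $\mu_i^h(s_i^t)$.*
  2. *The planner activates an agent $i^*$ attaining the maximum in (3). That agent is asked to take an action attaining the maximum in (1) at the announced prefixes $x_{-i^*}$.*
  3. *Agent $i^*$ sends one bit $\xi_t$ to the planner alone. It is asked to send 1 with probability equal to its reward.*
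  4. *Every other agent is credited with $\xi_t$.*
- *After period $H-1$ the credits are disclosed and paid with interest, so that a credit from period $t$ is worth the same as a reward in period $t$. The resource is then left idle.*

---

**Theorem 1.** *Let $H=\log^*B-\log^*(8n)\ge1$. Table-Groves uses at most $B$ bits in total, and:*

*(a) For all models, if agents do as asked, the loss is at most $2\gamma^H$.*

*(b) For all models, no agent can raise its expected payoff by more than $\gamma^H$ by deviating alone.*

*(c) If the models are drawn from a commonly known prior with finite support, the mechanism has an exact Bayes–Nash equilibrium with expected loss at most $2\gamma^H$.*

*Proof.* We first count bits. By (2), $\lambda_1=2$ and $\lambda_h\ge2\lambda_{h-1}$, so $\lambda_{h-1}\ge h$ for $h\ge2$. For such $h$ put $x=n\lambda_{h-1}\ge4$. Then

$$4n\lambda_h\le12x\,2^x\le2^{4x}=2^{4n\lambda_{h-1}}.$$

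Since $4n\lambda_1=8n$, induction gives $4n\lambda_H\le\operatorname{tow}(H-1+\log^*(8n))<B$. The mechanism uses at most $2n\lambda_H+H\le4n\lambda_H$ bits.

(a) Let $V_h(s)$ be the optimal value of $h$ periods from joint state $s$. Idling never helps, since deleting an idle period only brings nonnegative rewards forward. Hence $V_0=0$ and

$$V_h(s)=\max_{i,a}\big\{(1-\gamma)r_i(s_i,a)+\gamma\,\mathbb E\,V_{h-1}(s_i',s_{-i})\big\}.$$

Let $J_h(s)$ be the value of the mechanism's last $h$ periods from $s$. Put $e_0=0$ and $e_h=4^{-h}+\gamma e_{h-1}$. We claim that

$$V_h(s)-e_h\;\le\;W_h(\mu^h(s))\;\le\;J_h(s).$$

This is clear for $h=0$. Assume it for $h-1$. Substituting the left inequality into (1) gives $\max_iQ_i^h\ge V_h(s)-\gamma e_{h-1}$ at the true summaries, and rounding costs at most $4^{-h}$. Substituting the right inequality gives $J_h(s)\ge Q_{i^*}^h\ge W_h(\mu^h(s))$. This proves the claim.

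Because $\gamma\ge1/2$,

$$e_H=\sum_{h=1}^H\gamma^{H-h}4^{-h}\le\gamma^H.$$

Periods from $H$ onward contribute at most $\gamma^H$ to $V^*$, and (a) follows.

(b) If the others send their reward bits as asked, agent $i$'s expected payoff equals the value of the resulting joint policy, whatever $i$ does. That value is at most $V_H$. It is at least $V_H-\gamma^H$ when $i$ complies.

(c) Fix the reward bits to be sent as asked. Among the finitely many pure profiles of announcement and action strategies, choose one with the greatest expected value. By (a), its expected loss is at most $2\gamma^H$. An agent's own reward bits affect neither its payoff nor anyone else's play. A unilateral deviation therefore pays the deviator the expected value of some mixture of the profiles just considered, which is no greater. □

For $H\le0$ the bound $2\gamma^H$ holds trivially, with no communication. In case (c) we may also charge each agent a constant equal to its expected credit, as in the Sequential-VCG mechanism of Cavallo, Parkes and Singh [2006]. This gives ex ante individual rationality and ex ante strong budget balance.

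Tabulating a response to every possible summary looks wasteful. The next section shows that the resulting tower is unavoidable.

## 4 Coordinated Planning: The Lower Bound

We construct two MDPs, each with two phases. In the first phase each agent compresses a long string to a short label. Unless the strings agree, even a fully informed planner is unlikely to make the labels agree. In the second phase, the agents' demands for the resource fit together best when their labels agree.

### 4.1 An equality test

Fix integers $k\ge1$ and $m\ge2$. Put $m_k=m$ and $m_{j-1}=2^{m_j}$. For $1\le j\le k$, let $F_j$ be a field with $4^{m_j}$ elements and let $d_j=2^{m_j}$. Let $P_j$ be the set of polynomials over $F_j$ with degree at most $d_j$ and zero constant term.

For $j<k$ we have $|P_{j+1}|=4^{m_{j+1}m_j}\ge|F_j|^2$, so we can fix an injection $\phi_j:F_j^2\to P_{j+1}$. The long strings are the elements of $U=P_1$. Note that

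$$\log_2|U|=2m_1d_1\ge2m\operatorname{tow}(k+1).\tag{4}$$

Each agent acquires, in order, its own copies of the following *items*:

$$c_0=(u,b_1),\qquad c_j=(a_j,b_{j+1})\ \ (1\le j<k),\qquad c_k=a_k,$$

where $u\in U$ and $a_j,b_j\in F_j$. From them it computes

$$p_1=u+b_1,\qquad y_j=(a_j,p_j(a_j)),\qquad p_{j+1}=\phi_j(y_j)+b_{j+1}.$$

Its *label* is $y_k\in F_k^2$. Superscripts will distinguish the two agents' copies.

Items are acquired in *steps* $0,\dots,k+1$. Even steps belong to agent 1 and odd steps to agent 2. In step $j$, the owner first **chooses** its copy of $c_{j-1}$, if $j\ge1$. It then **draws** its copy of $c_j$ uniformly at random, if $j\le k$.

A step is one activation: the choice is the local action and the draw is the transition. The agent's state records its step number and its latest polynomial or label. Each agent performs its own steps in order, but the planner can interleave the two agents in any way.

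We call this the *random version* of the test. In the *menu version*, agent 1 chooses $u^1$ from a nonempty set $X\subseteq U$ and draws only $b_1$ in step 0. Agent 2 must choose $u^2$ from a nonempty set $Y\subseteq U$.

If the steps run in numerical order and every choice copies the item the other agent has just acquired, the labels agree. We call this the *copying schedule*. It is available in the random version, and in the menu version when $X\cap Y\neq\emptyset$.

**Lemma 1.** *In either version, let the test be completed under any interleaving and any choices, which may depend on all past draws of both agents and on independent randomness. Then*

$$\Pr[\,u^1\ne u^2\text{ and the labels agree}\,]\le\tfrac43\,2^{-m}.$$

*Proof.* Let $E_j$ be the event that $p_j^1\ne p_j^2$ and $y_j^1=y_j^2$. If $u^1\ne u^2$ then $p_1^1\ne p_1^2$. Likewise, if $y_j^1\ne y_j^2$ then $p_{j+1}^1\ne p_{j+1}^2$. In both cases the nonconstant terms differ. So the event in the lemma implies some $E_j$.

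Fix $j$. Let $D$ be the owner of step $j$, who draws $a_j$. Let $C$ be the owner of step $j-1$, who draws $b_j$. The event $E_j$ implies

$$p_j^C\ne p_j^D\quad\text{and}\quad p_j^C(a_j^D)=p_j^D(a_j^D).\tag{5}$$

Condition on everything that precedes the draw in whichever of these two steps is performed later.

If step $j$ is later, both polynomials are already fixed and $a_j^D$ is uniform. Distinct polynomials of degree at most $d_j$ agree on at most $d_j$ points, so (5) has probability at most $d_j/|F_j|$.

If step $j-1$ is later, then $a_j^D$ and $p_j^D$ are already fixed. Condition also on the first component of $c_{j-1}^C$. This fixes $p_j^C$ except for its constant term, which is uniform. So (5) has probability at most $1/|F_j|$.

Hence $\Pr[E_j]\le2^{-m_j}$. Since $m_{j-1}\ge m_j+2$, these bounds sum to at most $\frac43 2^{-m}$. □

### 4.2 Comparing labels through the resource

For the rest of Section 4, take $m=2$. There are then 256 labels, which we number $0,\dots,255$, and the bound in Lemma 1 is $1/3$.

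Let $L$ be the least integer with $\gamma^L\le1/2$, and put $\beta=\gamma^L\in(1/4,1/2]$. For a label $\ell$ define

$$L_\ell=L+\ell\lceil L/256\rceil,\qquad z_\ell=\gamma^{L_\ell}\le\tfrac12 .$$

Since $L_\ell\le2L+256$, labels $\ell<\ell'$ satisfy

$$z_\ell-z_{\ell'}\ \ge\ z_{\ell'}\big(\beta^{-1/256}-1\big)\ \ge\ \beta^2\gamma^{256}\,\frac{\ln2}{256}\ \ge\ 2^{-13}\gamma^{256}.\tag{6}$$

Every step of the test has reward 1. After its last step an agent has no further choices, and its rewards are deterministic:

- Agent 1, with label $\ell$, receives $(1+z_\ell)/2$ on each of its next $L_\ell$ activations, and 0 thereafter.
- Agent 2, with label $\ell'$, receives $1-\dfrac{\beta z_{\ell'}^2}{2(1-\beta)}$ on each of its next $L$ activations, and $z_{\ell'}$ thereafter.

This completes the two MDPs. Put

$$\bar V=1-\tfrac12\beta\gamma^{k+2},\qquad \varepsilon=2^{-29}\gamma^{k+514},\qquad T=k+514+32L,$$

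so that $\gamma^T\le\varepsilon/8$.

A policy need not finish the test. To define $u^1$, $u^2$ and the labels in all cases, we run the policy for $T$ periods and then complete any remaining steps in numerical order with fixed default choices.

**Lemma 2.** *If the copying schedule is available, then $V^*\ge\bar V$. In either version, every joint policy has value at most*

$$\bar V-\varepsilon\big(\tfrac12-\Pr[u^1=u^2]\big).$$

*Proof.* Fix the labels $\ell,\ell'$ and write $z=z_\ell$, $z'=z_{\ell'}$. Agent 2's first reward level after the test is at least $7/8$. Agent 1's lies in $[1/2,3/4]$, and $z'\le1/2$. In decreasing order, the available rewards are therefore:

1. the $k+2$ rewards from the test;
2. agent 2's next $L$ rewards;
3. agent 1's next $L_\ell$ rewards;
4. $z'$, repeated forever.

Collecting them in this order has value $1-\gamma^{k+2}+\gamma^{k+2}g$, where

$$g=(1-\beta)-\frac{\beta z'^2}{2}+\beta\,\frac{1-z^2}{2}+\beta zz'=1-\frac\beta2-\frac\beta2(z-z')^2 .$$

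If the labels agree, this value is $\bar V$. The copying schedule followed by this order attains it, which proves the first claim. If the labels differ, (6) shows that the value is at most $\bar V-\varepsilon$.

Now take any policy and any run. For every $t\le T$, the first $t$ rewards collected sum to at most the first $t$ terms of the sorted list. Since $\gamma^t$ decreases, summation by parts bounds the value of the first $T$ periods by that of the list. Later periods add at most $\gamma^T\le\varepsilon/8$. By Lemma 1, the labels differ with probability at least $2/3-\Pr[u^1=u^2]$. The claim follows because $2/3-1/8>1/2$. □

### 4.3 Private state

**Theorem 2.** *For every $n\ge2$, $\gamma\in[1/2,1)$ and $B\ge1$, there are commonly known models on which every protocol with $B$ bits per period has loss at least $2^{-33}\gamma^{\log^*B+516}$.*

*Proof.* Use the random version with $k=\log^*B+L+2$. Give any agents beyond the first two a single state with zero reward.

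Let $x=\operatorname{tow}(k)$. Then $x\ge\max\{16,B,k,L\}$, so

$$BT\le x(33x+514)\le2^x .$$

By (4), $\log_2|U|\ge4\cdot2^x$.

We may regard $u^1$ as drawn in advance, independently of the protocol's random string. Fix that string. Agent 2 chooses $u^2$ at its first activation, before it has made any transition. So $u^2$ is either the default choice or a function of a transcript of at most $BT$ bits. It therefore lies in a fixed set of at most $2^{BT+1}$ values. As $u^1$ is uniform on $U$,

$$\Pr[u^1=u^2]\le2^{BT+1}/|U|\le\tfrac14 .$$

By Lemma 2 the loss is at least $\varepsilon/4=2^{-31}\beta\,\gamma^{\log^*B+516}$, and $\beta>1/4$. □

Theorems 1 and 2 together give the rate $\Theta(\gamma^{\log^*B})$, with constants depending only on $n$. The rate is the same whether the budget is per period or in total, and whether or not the models are commonly known.

### 4.4 Private models and prices

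In Theorem 2, the information that must be communicated is the name of a local action. With private models the requirement is exponentially larger than such a name, and it applies even when the only output is an estimate of $V^*$. Values of this kind determine VCG charges.

We also consider certificates. A *certificate scheme with accuracy $\eta$* is a set of messages, each carrying a number $v$. Each agent accepts or rejects a message using only its own model. Whenever both accept, $V^*\le v$ must hold. Every pair of models must have a message that both accept with $v\le V^*+\eta$. An announcement of prices, together with a bound on each agent's surplus at those prices, is the standard example of such a message.

**Theorem 3.** *Let $\gamma\in[1/2,1)$. For infinitely many $N$, there is a family of models for each of two agents with the following properties. Each model is specified within its family by $N$ bits and has $N\operatorname{polylog}N+O(1/(1-\gamma))$ transitions of positive probability. When the models are private, and with $\eta=2^{-31}\gamma^{\log^*N+512}$:*

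*(a) Any protocol with loss at most $\eta$ on every pair of models uses $\Omega(N)$ bits in total in the worst case.*

*(b) Estimating $V^*$ with error less than $\eta$, with probability at least $2/3$, requires $\Omega(N)$ bits.*

*(c) Any certificate scheme with accuracy $\eta$ has at least $2^N-2$ messages.*

*Proof.* For each $k$ use the menu version, with $N=|U|$. The models are specified by $X$ and $Y$. By (4), $\log^*N\ge k+2$, so $\eta\le\varepsilon/4$.

Every field has at most $d_1^2\le(\log_2N)^2$ elements. Steps 0, 1 and 2 thus have $N\operatorname{polylog}N$ transitions. Each later step has $\operatorname{polylog}N$ transitions from reachable states. The second phase has $O(L)=O(1/(1-\gamma))$ transitions.

By Lemma 2,

$$X\cap Y\ne\emptyset\ \Rightarrow\ V^*\ge\bar V,\qquad X\cap Y=\emptyset\ \Rightarrow\ V^*\le\bar V-\varepsilon/2.\tag{7}$$

An estimate as in (b) therefore decides whether $X$ and $Y$ intersect. Empty sets can be handled with two extra bits, so (b) follows from the set intersection bound.

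For (a), two parties holding $X$ and $Y$ simulate the protocol for $T$ periods. Each simulates its own agent, and both simulate the planner. They then compare $u^1$ with $u^2$, using $O(\log N)$ bits. If the sets are disjoint, the two never agree. If the sets intersect, Lemma 2 and the bound on the loss give $\Pr[u^1=u^2]\ge1/4$. Four independent repetitions decide intersection with error at most $(3/4)^4<1/3$.

For (c), take each nonempty proper subset $X$ of $U$ and a message for the pair $(X,U\setminus X)$ that meets the accuracy requirement. By (7), it has $v<\bar V$. Suppose two distinct sets $X,X'$ get the same message. It is then accepted on both $(X,U\setminus X')$ and $(X',U\setminus X)$. One of these pairs intersects and so has $V^*\ge\bar V$, a contradiction. □

Large action sets are necessary for the tower. With boundedly many local actions, the planner can run the sparse sampling algorithm of Kearns, Mansour and Ng [2002], using the agents as simulators that return rounded rewards. For fixed $n$ and fixed loss, this takes $2^{\tilde O(1/(1-\gamma))}$ bits per period. Our construction shows that an exponential remains necessary.

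**Proposition 1.** *There is an absolute constant $c>0$ such that, for two agents with private models and at most two actions per state, guaranteeing loss at most $c$ requires $2^{\Omega(1/(1-\gamma))}$ bits as $\gamma\to1$.*

*Proof.* Take the least $k$ with $|U|\ge2^L$. Then $m_1\le\max\{2,L\}$, by (4) applied to $k-1$ when $k>1$. Restrict $X$ and $Y$ to a subset of $U$ identified with $\{0,1\}^L$.

Spell out each choice one bit per activation, with reward 1, allowing only bits that extend to a permitted choice. A step's draw occurs with its last bit. The test now takes a fixed number $R=2L+O(\sum_jm_j)=O(L)$ of activations.

Lemma 1 still applies, with each step dated by its last activation. Lemma 2 holds with $R$ in place of $k+2$ in $\bar V$, $\varepsilon$ and $T$. Since $\gamma^R\ge4^{-R/L}$, the new $\varepsilon$ is bounded below by an absolute constant. The proof of Theorem 3(a) gives $\Omega(2^L)$ bits, and $L=\Omega(1/(1-\gamma))$. □

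## 5 Coordinated Planning: Agents That Move While Waiting

The constant in Theorem 2 is small. In a more general setting, the loss from limited communication is nearly as large as it can be. Suppose that every agent takes a local action, receives a reward and makes a transition in every period. Rewards and transitions may depend on whether the agent holds the resource, which still goes to at most one agent at a time.

A $1/n$ share of the optimum is easy to obtain. Each agent reports the value it could achieve if it controlled the resource, and the best agent is given control. These $n$ values sum to at least the optimum.

**Theorem 4.** *In this setting, for every $n\ge2$, $\delta\in(0,1)$ and $k\ge1$, there are commonly known models with horizon $k+O(n^2\log(n/\delta))$ on which every protocol with $\operatorname{tow}(k+1)$ bits per period obtains at most a $(1+\delta)/n$ share of the optimal value.*

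*Proof.* Put $m=\lceil\log_2(2n^2/\delta)\rceil$. Each pair $i<j$ runs an independent copy of the random version of the test, with $i$ in the role of agent 1. Step $t$ of every copy takes place in period $t$, whoever holds the resource, and has no reward. An agent's state and action list its states and choices in all its copies. Each label has $4m$ bits.

Next, for each pair and each bit position, there are two periods, numbered 0 and 1. If agent $i$'s label for that pair has bit $b$, then $i$ needs the resource in period $b$. If agent $j$'s label has bit $b'$, then $j$ needs it in period $1-b'$. In one final period, each agent whose needs were all met receives reward 1. There are no other rewards, so discounting does not affect the ratio. The horizon is $k+3+4mn(n-1)$.

Under the copying schedule no needs conflict, and all $n$ agents can be rewarded. Conversely, two agents can both be rewarded only if their labels for that pair agree. Since $w\le1+\binom w2$ for every integer $w\ge0$, the number rewarded is at most one plus the number of pairs with agreeing labels.

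Fix a pair $i<j$, and write $B=\operatorname{tow}(k+1)$. Agent $j$ chooses $u^2$ in period 1. Condition on the protocol's random string and on $j$'s own draws in period 0, all of which are independent of this pair's $u^1$. Then $u^2$ takes at most $2^{2B+1}$ values. By (4),

$$\Pr[u^1=u^2]\le2^{2B+1-2mB}\le2^{-m}.$$

Lemma 1 applies to this copy, with the other copies treated as independent randomness. So its labels agree with probability at most $\frac73 2^{-m}$. The expected number of rewarded agents is at most $1+\binom n2\frac73 2^{-m}\le1+\delta$. □

## 6 Conclusion

We have determined, up to constant factors for a fixed number of agents and $\gamma\ge1/2$, the worst-case welfare lost to limited communication when agents with arbitrary finite MDPs take turns with one resource. For Markov chains the loss falls exponentially in the number of bits. With unrestricted local choices it falls as $\gamma^{\log^*B}$. A distributed mechanism with messages of elementary length must therefore restrict the agents' models or give up on approaching the optimum.

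Two questions remain open. We have not optimized the constants, and we do not know the best approximation ratio achievable with short messages as $\gamma\to1$. We also do not know whether the rate in Theorem 1 can be attained in an exact Markov perfect equilibrium by a mechanism that is independent of the models.
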